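\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Dynamical hypothesis tests and the dimension of the partition boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests between two H\"older Gibbs measures on a mixing one-sided subshift of finite type $\Omega$, based on the itinerary of an orbit through a finite partition. Denker, Lopes and Lopes showed that for the Markov partition the optimal risks decay exponentially. We determine how much another partition can improve the rate. For every closed set $F$ we find the best rate among partitions whose boundary lies in $F$. If the boundary has Hausdorff dimension at most $s<\dim\Omega$, the best minimax rate is the minimum, over invariant measures of dimension at least $s$, of the larger of the two relative entropies. It is attained by adding one set to the Markov partition. The Markov partition itself is optimal exactly when $s$ does not exceed the dimension of Chernoff's tilted measure. Without a bound on the dimension the risk can decay faster than any given sequence, even if the boundary is null for both measures.
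\end{abstract}

\section{Introduction}\label{sec:1}

Let $T$ be the shift on a mixing subshift of finite type $\Omega\subset\{1,\dots,d\}^{\mathbb Z_+}$, given by a primitive $0$-$1$ matrix of size $d\ge 2$. Let $\mu_0\ne\mu_1$ be Gibbs measures on $\Omega$ with strictly positive H\"older Jacobians $J_0,J_1$, normalized by $\sum_{Ty=x}J_i(y)=1$. These assumptions hold throughout. Words are always admissible, $[w]$ is the cylinder of the word $w$, and $S_nu=\sum_{k<n}u\circ T^k$.

Denker, Lopes and Lopes \cite{DLL} pose the problem of testing $\mu_0$ against $\mu_1$ from a time series $h(x),h(Tx),\dots,h(T^{n-1}x)$. They treat two extreme cases. If $h$ is the indicator of a Borel set $S$ with $\mu_i(S)=i$, one observation decides without error. If $h$ is the first coordinate $X_0$, which records the atom of the Markov partition, the optimal risks decay exponentially. The purpose of this note is to find the optimal rates between these extremes.

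An \emph{observable} is a Borel function $h$ on $\Omega$ with finitely many values. Its \emph{boundary} $\partial h$ is its set of discontinuity points. This closed set is the union of the boundaries of the level sets of $h$. Let $\mathcal T_n(h)$ be the class of tests $\phi:\Omega\to[0,1]$ that are functions of $h,\dots,h\circ T^{n-1}$, and put
\begin{equation}\label{eq:risk}
\mathcal R_n(h)=\min_{\phi\in\mathcal T_n(h)}\Big(e^{nc}\int\phi\,d\mu_0+\int(1-\phi)\,d\mu_1\Big).
\end{equation}
The minimum is attained by the Neyman-Pearson test with threshold $e^{nc}$. We write $\underline E(h)$ and $\overline E(h)$ for the lower and upper limits of $-\frac1n\log\mathcal R_n(h)$, and $E(h)$ when they agree. For $c=0$ these are also the decay rates of the minimax and Bayes risks (see Section \ref{sec:4}).

Let $\mathcal M$ be the set of invariant probabilities, $H(\nu)$ the entropy and $P$ the pressure. Define
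\begin{gather*}
I_i(\nu)=-H(\nu)-\int\log J_i\,d\nu,\qquad I(\nu)=\max\{I_0(\nu)-c,\ I_1(\nu)\},\\
\varphi_t=(1-t)\log J_0+t\log J_1,\qquad f(t)=P(\varphi_t).
\end{gather*}
Thus $I_i(\nu)$ is the relative entropy rate of $\nu$ with respect to $\mu_i$. We fix $c$ in the open interval between $f'(0)=-I_1(\mu_0)<0$ and $f'(1)=I_0(\mu_1)>0$. Let $t_*\in(0,1)$ solve $f'(t_*)=c$, and let $m_*$, the \emph{tilted measure}, be the equilibrium state of $\varphi_{t_*}$. The rate of the Markov partition is
$$E(X_0)=C:=\min_{\nu\in\mathcal M}I(\nu)=I(m_*).$$
For $c=0$ this is the Chernoff information $-\min f$.

We say that $\nu\in\mathcal M$ \emph{avoids} a closed set $F$ if there is a closed set $X$ with $TX\subset X$ and $X\cap F=\emptyset$, such that any two words of positive $\nu$-measure occur in a common point of $X$. This implies that the support of $\nu$ is disjoint from $F$, and for ergodic $\nu$ the two properties are equivalent. With $\inf\emptyset=\infty$, put
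$$C_F=\inf\{I(\nu)\,|\ \nu\in\mathcal M\text{ avoids }F\}.$$

\begin{theorem}\label{theo:1.1}
Let $F\subset\Omega$ be closed. Every observable with $\partial h\subset F$ satisfies $\overline E(h)\le C_F$. There is an observable with at most $2d$ values such that $\partial h\subset F$ and $E(h)=C_F$.
\end{theorem}

To measure boundaries, fix a H\"older function $\chi>0$ and give the cylinder $[w]$ the size $r(w)=\max_{[w]}\exp(-S_{|w|}\chi)$. The Hausdorff dimension $\dim A$ is the infimum of those $s\ge0$ for which $A$ has covers by cylinders with $\sum r(w)^s$ arbitrarily small. If $\Omega$ codes an expanding $C^{1+\alpha}$ Markov map of the interval and $\chi=\log|T'|$, this is the usual Hausdorff dimension \cite{Pes}. For every $\nu\in\mathcal M$, ergodic or not, we set $\dim\nu=H(\nu)/\int\chi\,d\nu$. By Bowen's formula $\delta:=\max_\nu\dim\nu$ equals $\dim\Omega$. Put
$$C(s)=\min\{I(\nu)\,|\ \nu\in\mathcal M,\ \dim\nu\ge s\},\qquad 0\le s\le\delta.$$
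Our main result is the following.

\begin{theorem}\label{theo:1.2}
Let $0\le s<\delta$.
\begin{enumerate}
\item Every observable with $\dim\partial h\le s$ satisfies $\overline E(h)\le C(s)$. Some such observable with at most $2d$ values has $E(h)=C(s)$.
\item The optimal rate is
$$C(s)=\max_{0\le t\le1,\ 0<\theta\le1}\Big\{-(1-t)c-\frac1\theta P\big(\theta\varphi_t-(1-\theta)s\chi\big)\Big\}.$$
\item $C(s)=C$ if and only if $s\le s_*:=\dim m_*$. The function $C(\cdot)$ is strictly increasing on $[s_*,\delta]$ and tends to $C(\delta)<\infty$ at $\delta$.
\end{enumerate}
\end{theorem}

Where the boundary has positive measure, the optimal observable uses the set $S$ on it. The first part of the next theorem removes this feature at an arbitrarily small cost: if the boundary is null, then $h(x)$ is almost surely determined by finitely many symbols. The second part shows that box counting leads to the same supremum as Hausdorff dimension. The third shows that the restriction $s<\delta$ cannot be dropped.

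\begin{theorem}\label{theo:1.3}
Let $0\le s<\delta$ and $\epsilon>0$.
\begin{enumerate}
\item There is an observable with at most $2d$ values such that $\dim\partial h\le s$, $\mu_0(\partial h)=\mu_1(\partial h)=0$ and $E(h)\ge C(s)-\epsilon$.
\item There is an observable such that $\underline E(h)\ge C(s)-\epsilon$ and
$$\sum\{r(w)^s\,|\ h\text{ is not constant on }[w]\}<\infty.$$
\item For every sequence $\epsilon_n>0$ there is an observable with at most $2d$ values such that $\mu_0(\partial h)=\mu_1(\partial h)=0$ and $\mathcal R_n(h)\le\epsilon_n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:1.4}\rm
Let $c=0$. In \cite[Example 1.2]{DLL} the map is $x\mapsto10x \bmod 1$ and $\mu_0$ is Lebesgue measure. Then $C=I_0(m_*)=\log10-H(m_*)$, so
$$s_*=1-C/\log10.$$
No finite partition of $[0,1]$ with boundary of dimension at most $s_*$ has a better rate than the decimal digits. For every $s>s_*$ some partition with boundary of dimension at most $s$ does.

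For $x\mapsto3x\bmod1$ take the Bernoulli measures with weights $(\frac12,\frac12-\eta,\eta)$ and $(\frac12,\eta,\frac12-\eta)$. If $\eta=0.01$, then $C=-\log0.64\approx0.446$, $s_*\approx0.616$ and $C(1)\approx0.905$. As $\eta\to0$ we have $C<\log2$, while $C(s)\to\infty$ for every fixed $s>0$, because $I_0(\nu)+I_1(\nu)\ge\nu(X_0\ne1)\log(1/\eta)-2\log3$. So the gain can be an arbitrarily large factor, even for boundaries of small dimension.
\end{example}

The rate $C$ goes back to Chernoff \cite{Ch} for independent samples. For Gibbs measures, Ferreira, Lopes and Lopes \cite{FLL} study tests built from Birkhoff sums of $\log J_0-\log J_1$, and \cite{DLL} optimizes over all tests based on cylinders. The paper \cite{LLV} concerns the convergence of Bayes posteriors. In these works the observed quantity is fixed, whereas here both the observable and the test are optimized. The optimal observables depend on the hypotheses. They do not contradict the data processing inequality, since $h(T^kx)$ may depend on symbols beyond time $n$.

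The closest statistical idea is the two-phase test of Lalitha and Javidi \cite{LJ}, which improves the error exponents by drawing more samples on a rare event. Their rule depends on the sample size. An observable applies the same rule at all times, and its boundary decides which orbits can trigger a longer look. On the dynamical side, Dolgopyat \cite{Dol} and Campos and Gelfert \cite{CG} proved that many orbits stay away from a set of small dimension. Lemma \ref{lem:4.1} is a version of their results that also controls relative entropies. We prove it by a counting method for forbidden patterns, see Rosenfeld \cite{Ros} and also Miller \cite{Mil}. Large deviations for reducible chains, which enter Lemma \ref{lem:3.1}, were considered in \cite{Din}. Our use of the maximal ergodic theorem follows Peres \cite{Per}.

Section \ref{sec:2} compares the Neyman-Pearson tests of an observable with a sum over words that stay away from its boundary. Section \ref{sec:3} finds the decay rate of this sum and proves Theorem \ref{theo:1.1}. Theorems \ref{theo:1.2} and \ref{theo:1.3} are proved in Sections \ref{sec:4} and \ref{sec:5}. The standard facts that we use are stated as (A1)--(A5) in Section \ref{sec:6}.

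\section{Neyman-Pearson tests for an observable}\label{sec:2}

If $\xi$ is a finite partition whose atoms are determined by $h,\dots,h\circ T^{n-1}$, then choosing the cheaper decision on each atom gives
\begin{equation}\label{eq:2.1}
\mathcal R_n(h)\le\sum_{\Gamma\in\xi}\min\{e^{nc}\mu_0(\Gamma),\ \mu_1(\Gamma)\}.
\end{equation}
Equality holds for the partition generated by these observations.

Fix a closed set $F$. For $n\ge M\ge1$, let $W_n(F,M)$ be the set of words of length $n$ all of whose subwords $v$ of length $M$ satisfy $[v]\cap F=\emptyset$. Put
$$Z_n(F,M)=\sum_{w\in W_n(F,M)}\min\{e^{nc}\mu_0[w],\ \mu_1[w]\}.$$

\begin{lemma}\label{lem:2.1}
If $\partial h\subset F$, then for each $M$ there is $L\ge M$ such that
$$\mathcal R_n(h)\ge e^{-L|c|}Z_{n+L}(F,M)\qquad(n\ge1).$$
\end{lemma}

\begin{proof}
Let $U$ be the union of the cylinders of length $M$ that are disjoint from $F$. It is compact, and $h$ is locally constant on it. So there is $L\ge M$ such that $h$ is constant on every cylinder of length $L$ contained in $U$. If $w\in W_{n+L}(F,M)$ and $k<n$, then $T^k[w]$ lies in such a cylinder. Hence every $\phi\in\mathcal T_n(h)$ is constant on $[w]$, and $[w]$ contributes at least $\min\{e^{nc}\mu_0[w],\mu_1[w]\}$ to \eqref{eq:risk}. Summing over $w$ gives the claim.
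\end{proof}

Conversely, an observable can almost reveal the true hypothesis whenever the orbit comes close to $F$.

\begin{lemma}\label{lem:2.2}
Let $\epsilon_n>0$, and let $1\le M_n\le n$ be integers with $M_n\to\infty$. There is an observable with at most $2d$ values such that $\partial h\subset F$ and
$$\mathcal R_n(h)\le Z_n(F,M_n)+\epsilon_n\qquad(n\ge1).$$
\end{lemma}

\begin{proof}
For each $m$ only finitely many $n$ have $M_n<m$. So we can choose $\eta_m>0$ such that $n(1+e^{nc})\eta_m\le2^{-m}\epsilon_n$ whenever $M_n<m$. Approximating $S$, choose finite unions of cylinders $B_m$ with $\mu_0(B_m)\le\eta_m$ and $\mu_1(\Omega\setminus B_m)\le\eta_m$, and put $B_\infty=S$.

Let $\tau(x)$ be the least $m\ge1$ with $[x_0\dots x_{m-1}]\cap F=\emptyset$, and $\tau=\infty$ on $F$. Define
$$B=\{x\,|\ x\in B_{\tau(x)}\},\qquad h=(X_0,\mathbb I_B).$$
Outside $F$ the function $\tau$ is finite and locally constant, so $\partial h\subset F$.

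The observations determine $w=x_0\dots x_{n-1}$. If $w\in W_n(F,M_n)$, take the cheaper decision on $[w]$. These words contribute $Z_n(F,M_n)$ to the risk. Otherwise let $k$ be the first position of a subword of length $M_n$ whose cylinder meets $F$, and let $\phi=\mathbb I_B(T^kx)$. Since $\tau(T^kx)>M_n$, a wrong decision of this second kind requires $\mathbb I_{B_m}(T^kx)$ to be wrong for some $k<n$ and some $M_n<m\le\infty$. By invariance, this has probability at most $n\sum_{m>M_n}\eta_m$ under either hypothesis. Its contribution to the risk is at most $\epsilon_n$.
\end{proof}

\section{Large deviation and prescribed boundaries}\label{sec:3}

Fix $F$ and $M$. Consider the directed graph with vertex set $W_M(F,M)$ in which each word of $W_{M+1}(F,M)$ is an edge from its prefix to its suffix. Its finite paths spell the words of the sets $W_n(F,M)$. Its infinite paths form a closed forward invariant set $\Omega_M$ disjoint from $F$.

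Each strongly connected component that contains a cycle defines an irreducible subshift of finite type, which we call a \emph{component}. A \emph{chain} is a sequence of distinct components $Y_1,\dots,Y_q$ such that some path leads from each to the next. Put
$$C_{F,M}=\inf\{I(\nu)\,|\ \nu\in\mathcal M,\ \nu(Y_1\cup\dots\cup Y_q)=1\text{ for some chain}\}.$$

\begin{lemma}\label{lem:3.1}
We have $C_F=\inf_MC_{F,M}$ and
$$\lim_{n\to\infty}-\frac1n\log Z_n(F,M)=C_{F,M}.$$
\end{lemma}

\begin{proof}
A measure carried by a chain avoids $F$, with $X=\Omega_M$. Conversely, let $\nu$ avoid $F$ with the set $X$. For large $M$ no cylinder of length $M$ meets both $X$ and $F$, so $X\subset\Omega_M$. By recurrence $\nu$ is carried by components. Any two components of positive measure contain vertices of positive measure, and these lie on a common path. So the components of positive measure form a chain. This proves the first assertion.

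If there is no component, then $W_n(F,M)$ is empty for large $n$ and the second assertion is clear. Assume that there is one.

\emph{Upper bound for $Z_n$.} The components visited by a long path form a chain, and there are finitely many chains. Fix one, with union $Y$. The set
$$\{(I_0(\nu)-c,\,I_1(\nu))\,|\ \nu\in\mathcal M,\ \nu(Y)=1\}$$
is convex and misses the open quadrant $(-\infty,C_{F,M})^2$. By separation there is $t\in[0,1]$ such that $(1-t)(I_0-c)+tI_1\ge C_{F,M}$ for all these measures, that is,
\begin{equation}\label{eq:3.1}
H(\nu)+\int\varphi_t\,d\nu+(1-t)c\le-C_{F,M}\qquad\text{if }\nu(Y)=1.
\end{equation}
By (A1), for a word $w$ of length $n$,
$$\min\{e^{nc}\mu_0[w],\mu_1[w]\}\le(e^{nc}\mu_0[w])^{1-t}\mu_1[w]^t\le Ke^{(1-t)nc}\max_{[w]}e^{S_n\varphi_t}.$$
A word that follows the chain consists of one word from each $Y_j$ and a bounded number of other letters. The positions of these pieces can be chosen in polynomially many ways. Applying (A2) and \eqref{eq:3.1} to each piece, we find that such words contribute at most $\exp(-nC_{F,M}+o(n))$.

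\emph{Lower bound for $Z_n$.} Let $\nu=\sum_j\alpha_j\nu_j$, where $\alpha_j>0$ and the invariant probability $\nu_j$ is carried by the $j$th member of a chain. We show that $Z_n(F,M)\ge\exp(-nI(\nu)+o(n))$. By (A4) it suffices to do so when each $\nu_j$ is ergodic.

Use (A3), for the functions $\log J_0$ and $\log J_1$, to choose $\nu_j$-typical words of length $\lfloor\alpha_jn\rfloor-n_0$, where $n_0$ is a large constant. Join them in order by paths of bounded length, and prolong the result to length $n$ inside the last component. Each word so obtained arises from a bounded number of choices. This gives $\exp(nH(\nu)+o(n))$ words $w\in W_n(F,M)$, and by (A1) they satisfy
$$\mu_i[w]=\exp\Big(n\int\log J_i\,d\nu+o(n)\Big),\qquad i=0,1.$$
The bound follows.
\end{proof}

Since $\mathcal R_n(X_0)=Z_n(\emptyset,1)$, the lemma contains the equality $E(X_0)=C$.

\begin{proof}[Proof of Theorem \ref{theo:1.1}]
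If $\partial h\subset F$, Lemmas \ref{lem:2.1} and \ref{lem:3.1} give $\overline E(h)\le C_{F,M}$ for every $M$. Hence $\overline E(h)\le C_F$.

By Lemma \ref{lem:3.1} there is a strictly increasing sequence $n(M)\ge M$ such that
$$-\frac1n\log Z_n(F,M)\ge\min\{C_F-1/M,\ M\}\qquad(n\ge n(M)).$$
Let $M_n$ be the largest $M$ with $n(M)\le n$, or $1$ if there is none. Lemma \ref{lem:2.2} with $\epsilon_n=e^{-n^2}$ gives an observable with $\partial h\subset F$ and $\underline E(h)\ge C_F$.
\end{proof}

\section{Minimax tests, Bayes solutions and dimension}\label{sec:4}

For $c=0$ the minimax risk in $\mathcal T_n(h)$ lies between $\frac12\mathcal R_n(h)$ and $\mathcal R_n(h)$. The Bayes risk for a prior with weights $\pi_0,\pi_1>0$ lies between $\min\{\pi_0,\pi_1\}\mathcal R_n(h)$ and $\mathcal R_n(h)$. So the case $c=0$ of our theorems gives the optimal rates for both risks, whatever the prior. We continue with general $c$, and first show that a set of dimension $s$ cannot block the measures of larger dimension.

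\begin{lemma}\label{lem:4.1}
If $F$ is closed and $\dim F\le s<\delta$, then $C_F\le C(s)$.
\end{lemma}

\begin{proof}
Mix a minimizer for $C(s)$ with a small multiple of a measure of dimension $\delta$, and apply (A4). This shows that it suffices to prove $C_F\le I(\nu)$ for ergodic $\nu$ with $\dim\nu>s$.

Choose $s'\in(s,\dim\nu)$. Let $\epsilon>0$ be so small that $H(\nu)-\epsilon\ge s'\lambda$, where $\lambda=\int\chi\,d\nu+\epsilon$. Take typical words from (A3). Using mixing, pad them by words of a fixed length so that they start with the letter $1$ and can be followed by it. For some large $L$ we obtain a set $G$ of words of length $L$ that can be concatenated freely and satisfy
\begin{gather}
\beta:=\tfrac12\#G\ge e^{L(H(\nu)-\epsilon)}\ge e^{s'\lambda L},\label{eq:4.1}\\
\Big|S_Lu-L\int u\,d\nu\Big|\le\epsilon L\ \text{ on }[w]\qquad(w\in G,\ u\in\{\log J_0,\log J_1,\chi\}).\label{eq:4.2}
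\end{gather}
We call the words of $G$ blocks. Since $F$ is compact and $\dim F<s'$, it has a finite cover by cylinders $[v]$, $v\in V$, with
$$\sum_{v\in V}r(v)^{s'}\le(Ld^{2L})^{-1}.$$
If $v$ occurs inside a concatenation of $q$ blocks, then $r(v)\ge e^{-q\lambda L}$ by \eqref{eq:4.2} and the positivity of $\chi$. By \eqref{eq:4.1} we then have
\begin{equation}\label{eq:4.3}
\beta^{-q}\le r(v)^{s'}.
\end{equation}

Let $a_j$ be the number of concatenations of $j$ blocks that contain no word of $V$, with $a_0=1$. We claim that $a_{j+1}\ge\beta a_j$, and assume this for all smaller indices. Appending one block to the words counted by $a_j$ gives $2\beta a_j$ words. Each of them that is not counted by $a_{j+1}$ contains some $v\in V$ ending in the last block.

Fix $v$ and one of the $L$ places where it can end. This determines the number $q\ge1$ of blocks that it meets. The first $j+1-q$ blocks can be chosen in at most $a_{j+1-q}\le\beta^{1-q}a_j$ ways. Fewer than $2L$ letters of the last $q$ blocks lie outside $v$. By \eqref{eq:4.3}, the number of words lost is therefore at most
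$$Ld^{2L}\beta a_j\sum_{v\in V}r(v)^{s'}\le\beta a_j.$$
This proves the claim.

The infinite concatenations of blocks that contain no word of $V$ form, under $T^L$, a subshift of finite type $Y$ over the alphabet $G$. For large $j$ the number $a_j$ counts paths in a finite graph presenting $Y$. Hence $Y$ has entropy at least $\log\beta$. Take an ergodic measure of maximal entropy on $Y$, and let $\nu'$ be the average of its images under $T^0,\dots,T^{L-1}$. Then $\nu'$ is ergodic for $T$ and $H(\nu')\ge H(\nu)-\epsilon$. Its support lies in $\bigcup_{k<L}T^kY$, which is disjoint from $F$. By \eqref{eq:4.2},
$$C_F\le I(\nu')\le I(\nu)+2\epsilon.$$
Now let $\epsilon\to0$.
\end{proof}

The optimal boundary comes from the problem dual to the one defining $C(s)$.

\begin{lemma}\label{lem:4.2}
Let $0\le s<\delta$. There are $t\in[0,1]$ and $\theta\in(0,1]$ such that the function
$$g=\varphi_t+s\chi+(1-t)c+C(s)$$
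satisfies $P(\theta g-s\chi)\le0$. Moreover,
\begin{equation}\label{eq:4.4}
I(\nu)\ge C(s)-(1-\theta)\int g\,d\nu\qquad(\nu\in\mathcal M),
\end{equation}
and there is a constant $K_1$ such that for all $m\ge1$ and $y\ge0$
\begin{equation}\label{eq:4.5}
\sum\Big\{r(w)^s\,\Big|\ |w|=m,\ \max_{[w]}S_mg\ge y\Big\}\le K_1e^{-\theta y}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta(\nu)=H(\nu)-s\int\chi\,d\nu$. The image of $\mathcal M$ under the affine map
$$\nu\mapsto\big(I_0(\nu)-c-C(s),\ I_1(\nu)-C(s),\ -\Delta(\nu)\big)$$
is convex. By the definition of $C(s)$ it misses the open negative octant. So some nonzero combination of the three coordinates, with nonnegative weights, is nonnegative on $\mathcal M$. The first two weights cannot both vanish, since $\Delta>0$ for a measure of dimension $\delta$. Normalize the weights to $1-t$, $t$ and $\kappa\ge0$. We have the identity
\begin{equation}\label{eq:4.6}
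(1-t)(I_0(\nu)-c)+tI_1(\nu)-C(s)=-\Delta(\nu)-\int g\,d\nu.
\end{equation}
With $\theta=1/(1+\kappa)$, the separating inequality therefore reads
$$\Delta(\nu)+\theta\int g\,d\nu\le0\qquad(\nu\in\mathcal M).$$
This says that $P(\theta g-s\chi)\le0$. Inserted in \eqref{eq:4.6}, it gives \eqref{eq:4.4}.

If $x\in[w]$ and $S_mg(x)\ge y$, then by bounded distortion $r(w)^s$ is at most a constant times $e^{-\theta y}\exp S_m(\theta g-s\chi)(x)$. Summing over $w$ and using (A1) gives \eqref{eq:4.5}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:1.2}]
1. If $\dim\partial h\le s$, then $\overline E(h)\le C_{\partial h}\le C(s)$ by Theorem \ref{theo:1.1} and Lemma \ref{lem:4.1}. For the converse take $g$ from Lemma \ref{lem:4.2} and consider the closed set
\begin{equation}\label{eq:4.7}
F_s=\{x\in\Omega\,|\ S_mg(x)\ge0\text{ for all }m\ge1\}.
\end{equation}
Let $s'>s$. By \eqref{eq:4.5} with $y=0$, the cylinders of length $m$ that meet $F_s$ satisfy $\sum r(w)^{s'}\le K_1e^{-m(s'-s)\min\chi}$. Hence $\dim F_s\le s$. If $\nu$ avoids $F_s$, then $\nu(F_s)=0$, so $\int g\,d\nu\le0$ by (A5), and $I(\nu)\ge C(s)$ by \eqref{eq:4.4}. Thus $C_{F_s}=C(s)$, and Theorem \ref{theo:1.1} provides the observable.

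2. For the pair $(t,\theta)$ of Lemma \ref{lem:4.2}, the inequality $P(\theta g-s\chi)\le0$ says that the expression in braces is at least $C(s)$. For an arbitrary pair, let $\nu$ be a minimizer for $C(s)$. Since $\Delta(\nu)\ge0$,
$$\frac1\theta P\big(\theta\varphi_t-(1-\theta)s\chi\big)\ge H(\nu)+\int\varphi_t\,d\nu+\frac{1-\theta}\theta\Delta(\nu)\ge-(1-t)I_0(\nu)-tI_1(\nu).$$
So the expression in braces is at most $I(\nu)=C(s)$.

3. By the variational principle,
$$I(\nu)\ge(1-t_*)(I_0(\nu)-c)+t_*I_1(\nu)\ge-f(t_*)-(1-t_*)c.$$
The second inequality is an equality only for $\nu=m_*$. For this measure the first is an equality too, because $I_0(m_*)-I_1(m_*)=f'(t_*)=c$. So $m_*$ is the unique minimizer of $I$. The minimum defining $C(s)$ is attained by (A2). Hence $C(s)=C$ if and only if $s\le\dim m_*$.

Let $s_*\le s<s'\le\delta$, and let $\nu$ be a minimizer for $C(s')$, so that $I(\nu)>C$. Mixing $\nu$ with a small multiple of $m_*$ keeps the dimension above $s$ and lowers the convex function $I$. Thus $C(s)<C(s')$.

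Finally, $C(\delta)$ is finite because $I$ is bounded. As $s\to\delta$, any limit point $\nu$ of minimizers satisfies $\dim\nu=\delta$ and $I(\nu)\le\lim C(s)$, by the upper semicontinuity of $H$. Hence $\lim C(s)=C(\delta)$.
\end{proof}

\section{Null boundaries and box counting}\label{sec:5}

We keep $t$, $\theta$ and $g$ from Lemma \ref{lem:4.2}. The function
$$p(x)=\sum_{k\ge0}x_k(d+1)^{-k-1}\in(0,1]$$
is continuous and injective. It expresses the lexicographic order. Points that are extremal in their orbit for this order are familiar from $\beta$-expansions \cite{Par}, and we use them to thin out the boundary.

\begin{lemma}\label{lem:5.1}
Let $A$ be a Borel set such that $p(T^kx)\ge p(x)$ whenever $x$ and $T^kx$ both lie in $A$. Then $\mu_0(A)=\mu_1(A)=0$.
\end{lemma}

\begin{proof}
Suppose that $\mu_i(A)>0$. Since $\mu_i$ has no atoms, there is $y$ such that $A\cap\{p>y\}$ and $A\cap\{p<y\}$ both have positive measure. By ergodicity some orbit passes from the first set to the second, a contradiction.
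\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:1.3}]
It is enough to prove the first two parts with a fixed multiple of $\epsilon$ in place of $\epsilon$.

1. Choose a locally constant function $u$ with $g-\epsilon\le u\le g$, and put
$$b(x)=\inf_{m\ge1}\frac1mS_mu(x),\qquad \Phi=b-\epsilon p.$$
Both functions are bounded and upper semicontinuous. Let $F$ be the closure of
$$F'=\{x\,|\ b(x)\ge0,\ \Phi(T^kx)\le\Phi(x)\text{ for all }k\ge1\}.$$
Then $F\subset F_s$, so $\dim F\le s$.

Let $\nu$ avoid $F$, and suppose that $\int u\,d\nu>\epsilon$. By (A5) the support of $\nu$ contains a point where $b\ge\epsilon$, and hence $\Phi\ge0$. A point that maximizes $\Phi$ on the support then belongs to $F'$, which is impossible. So $\int g\,d\nu\le2\epsilon$, and \eqref{eq:4.4} gives $C_F\ge C(s)-2\epsilon$. By Theorem \ref{theo:1.1} it remains to show that $F$ is null.

Let $x\in F$ satisfy $b(T^kx)=b(x)$, and take $x^j\in F'$ with $x^j\to x$. Fix $m_0$. For $m\le m_0$ and large $j$, upper semicontinuity gives
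$$\frac1mS_mu(T^kx^j)=\frac1mS_mu(T^kx)\ge b(x)\ge b(x^j)-o(1).$$
For $m>m_0$ we have
$$\frac1mS_mu(T^kx^j)=\frac1m\big(S_{m+k}u(x^j)-S_ku(x^j)\big)\ge b(x^j)-\frac{2k\|u\|_\infty}{m_0}.$$
As $m_0$ is arbitrary, $\liminf_j(b(T^kx^j)-b(x^j))\ge0$. Since $x^j\in F'$,
$$\epsilon\big(p(T^kx^j)-p(x^j)\big)\ge b(T^kx^j)-b(x^j),$$
and therefore $p(T^kx)\ge p(x)$. By Lemma \ref{lem:5.1}, each set $F\cap\{b=y\}$ is null for both measures. For $\mu_i$-almost every $x$, the infimum $b(x)$ either equals $\int u\,d\mu_i$ or is one of the countably many values of the functions $\frac1mS_mu$. Hence $\mu_i(F)=0$.

2. Put $\Lambda=C(s)+(1-t)c$ and $Q(A)=\mu_0(A)^{1-t}\mu_1(A)^t$, with $0^0=1$. Let $D_m$ be the set of words $w$ of length $m$ such that $S_mg\le\epsilon m$ on $[w]$. Since
$$\varphi_t=(\theta g-s\chi)+(1-\theta)g-\Lambda\quad\text{and}\quad P(\theta g-s\chi)\le0,$$
(A1) gives a constant $K_2\ge1$ with
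\begin{equation}\label{eq:5.1}
\sum_{w\in D_m}Q([w])\le K_2e^{-m(\Lambda-\epsilon)}\qquad(m\ge1).
\end{equation}

Let $M$ be a large integer, and let $\tau(x)$ be the least $m\ge M$ with $x_0\dots x_{m-1}\in D_m$. If $\tau(x)<\infty$ and $w$ is this prefix, give $x$ the label
$$\ell(x)=\Big\lfloor\frac1{\epsilon|w|}\log\frac{\mu_1[w]}{\mu_0[w]}\Big\rfloor.$$
By (A1) only finitely many labels occur. On $\{\tau=\infty\}$ use two extra labels, according to whether $x\in S$. Set $h=(X_0,\ell)$.

If $|w|=m\ge M$ and $h$ is not constant on $[w]$, then $w\notin D_m$. By \eqref{eq:4.5} these words have $\sum r(w)^s\le K_1e^{-\theta\epsilon m}$. This proves the required summability.

To estimate the risk, fix an integer label $l$ and put
$$a_0=\Lambda-\epsilon+t\epsilon l,\qquad a_1=\Lambda-\epsilon-(1-t)\epsilon(l+1).$$
A prefix $w$ of length $\tau=k$ with label $l$ satisfies
$$\mu_0[w]\le Q([w])e^{-t\epsilon lk},\qquad\mu_1[w]\le Q([w])e^{(1-t)\epsilon(l+1)k}.$$
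So \eqref{eq:5.1} gives $\mu_i(\tau=k,\ \ell=l)\le K_2e^{-ka_i}$. For $A_{l,m}=\{m\le\tau<\infty,\ \ell=l\}$ it follows that
$$\mu_i(A_{l,m})\le K_3e^{-m(a_i-\epsilon)},\qquad K_3=K_2/(1-e^{-\epsilon}).$$
Indeed, this is trivial if $a_i\le\epsilon$, and otherwise we sum a geometric series. Since $(1-t)a_0+ta_1\ge\Lambda-2\epsilon$, we obtain
\begin{equation}\label{eq:5.2}
Q(A_{l,m})\le K_3e^{-m(\Lambda-3\epsilon)}\qquad(m\ge1).
\end{equation}

Now cut $x$ at the times $k_0=0$ and $k_{j+1}=k_j+\tau(T^{k_j}x)$. Let $q$ be the last index with $k_q<n$. The first $n$ observations determine the words $w_1,\dots,w_q$ between these cuts, as well as the label $\ell(T^{k_q}x)$. We apply \eqref{eq:2.1} to the partition defined by these data. An atom with an extra label is null for one of the two measures and contributes nothing. Every other atom has the form
$$\Gamma=[w_1\dots w_q]\cap T^{-k_q}A_{l,n-k_q}.$$
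By (A1) it contributes at most
$$e^{(1-t)nc}Q(\Gamma)\le e^{(1-t)nc}K^q\,Q([w_1])\cdots Q([w_q])\,Q(A_{l,n-k_q}).$$
We have $q\le n/M$. Each interval $[jM,(j+1)M)$ contains at most one cut, so there are at most $(M+1)^{n/M+1}$ sequences of cuts. Summing over words, labels and cuts with \eqref{eq:5.1} and \eqref{eq:5.2}, we get
$$\mathcal R_n(h)=O\Big(\big(KK_2(M+1)\big)^{n/M}e^{-n(C(s)-3\epsilon)}\Big).$$
The constants $K$ and $K_2$ do not depend on $M$. For large $M$ this gives $\underline E(h)\ge C(s)-4\epsilon$.

3. The set $F=\{x\,|\ p(T^kx)\ge p(x)\text{ for all }k\ge1\}$ is closed, and it is null by Lemma \ref{lem:5.1}. It meets every nonempty closed forward invariant set, at the point where $p$ is smallest. So each set $\Omega_M$ of Section \ref{sec:3} is empty, and for each $M$ we have $W_n(F,M)=\emptyset$ for large $n$. If $M_n\to\infty$ slowly enough, then $Z_n(F,M_n)=0$ for all large $n$. Lemma \ref{lem:2.2} completes the proof.
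\end{proof}

\section{Appendix on thermodynamic formalism}\label{sec:6}

The following facts are standard. General references are \cite{Bow}, \cite{PP} and \cite{Wal}.

\medskip\noindent
(A1) A H\"older function $u$ on $\Omega$ has a unique equilibrium state, which is ergodic and has no atoms. The oscillation of $S_nu$ on cylinders of length $n$ is bounded uniformly in $n$, and
$$\sum_{|w|=n}\max_{[w]}e^{S_nu}=O\big(e^{nP(u)}\big).$$
For H\"older $v$ the function $t\mapsto P(u+tv)$ is convex and analytic. Its derivative is the integral of $v$ against the equilibrium state of $u+tv$.

The measure $\mu_i$ is the equilibrium state of $\log J_i$, and $P(\log J_i)=0$. There is $K\ge1$ such that for $|w|=n$, $x\in[w]$ and every Borel set $A$,
$$K^{-1}\le\frac{\mu_i[w]}{\exp S_n\log J_i(x)}\le K,\qquad\mu_i([w]\cap T^{-n}A)\le K\mu_i[w]\,\mu_i(A).$$

\medskip\noindent
(A2) The set $\mathcal M$ is compact and convex, and $H$ is affine and upper semicontinuous on it. Hence $I_0$ and $I_1$ are bounded, affine and lower semicontinuous, and the sets $\{\dim\nu\ge s\}$ are compact. For a nonempty subshift $Y\subset\Omega$ and continuous $u$, the variational principle states that
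$$\lim_{n\to\infty}\frac1n\log\sum_{|w|=n,\ [w]\cap Y\ne\emptyset}\max_{[w]}e^{S_nu}=\max_{\nu\in\mathcal M,\ \nu(Y)=1}\Big(H(\nu)+\int u\,d\nu\Big).$$
For $Y=\Omega$ this number is $P(u)$.

\medskip\noindent
(A3) Let $\nu$ be ergodic, and fix finitely many continuous functions. For each $n$ there is a set of $\exp(nH(\nu)+o(n))$ words of length $n$ and positive $\nu$-measure, on whose cylinders $S_nu=n\int u\,d\nu+o(n)$ uniformly for each of these functions $u$. This follows from the theorems of Birkhoff and Shannon-McMillan-Breiman.

\medskip\noindent
(A4) On an irreducible subshift of finite type, every invariant probability $\nu$ is a weak limit of ergodic ones whose entropies tend to $H(\nu)$. To obtain them, mix $\nu$ with a small multiple of the measure of maximal entropy, and take the Markov measure of high order with the same marginals.

\medskip\noindent
(A5) If $\nu\in\mathcal M$, $u$ is continuous and $\int u\,d\nu>y$, then
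$$\nu\{x\,|\ S_mu(x)\ge my\text{ for all }m\ge1\}>0.$$
Otherwise $\sup_mS_m(y-u)>0$ almost everywhere, and the maximal ergodic theorem gives $\int(y-u)\,d\nu\ge0$.

\end{document}
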